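# A short proof of a convergence rate theorem for nonlinear ℓ¹-regularization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Boţ and Hofmann proved a convergence rate for the ℓ¹-regularization of nonlinear ill-posed equations whose solution need not be sparse. They assume a range condition on the unit sequences, a nonlinearity condition on a ball, and a parameter chosen by the sequential discrepancy principle. We give a short, self-contained proof of their theorem. It compares the accepted regularized solution with the one rejected at the preceding parameter, and the regularization parameter cancels in this comparison. The resulting inequality both places the accepted solution in the required ball and leads to the rate. No compactness argument, convergence theorem or general rate theorem is used. The constant is explicit and is the same for all misfit exponents $1\le p<\infty$.

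**MSC2020 subject classification:** 47J06, 65J20, 47A52

**Keywords:** Nonlinear ill-posed problems, ℓ¹-regularization, convergence rates, sequential discrepancy principle, non-sparse solutions.

## 1 Introduction

Many inverse problems ask for the coefficients of an unknown object in a basis in which most of these coefficients are small. They lead to operator equations

$$F(x)=y,\qquad x\in\mathcal D(F)\subseteq\ell^1,\quad y\in Y, \tag{1.1}$$

with a Banach space $Y$ and a possibly nonlinear operator $F$. A solution $x^\dagger$ has to be approximated from data $y^\delta\in Y$ with

$$\|y^\delta-y\|_Y\le\delta,\qquad \delta>0. \tag{1.2}$$

Throughout, a norm without subscript is the ℓ¹-norm. For $1\le p<\infty$ and $\alpha>0$, a *regularized solution* $x_\alpha^\delta$ is any global minimizer in

$$\frac1p\|F(x)-y^\delta\|_Y^p+\alpha\|x\|\to\min,\qquad x\in\mathcal D(F). \tag{1.3}$$

Burger, Flemming and Hofmann [4] obtained convergence rates for linear $F$ and non-sparse $x^\dagger$. Boţ and Hofmann [3, Theorem 3.2] extended them to nonlinear $F$, with $\alpha$ chosen by the sequential discrepancy principle. With $A=F'(x^\dagger)$ and the unit sequences $e_k$, they assume the *smoothness condition*

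$$e_k=A^*f_k,\qquad f_k\in Y^*,\quad k=1,2,\dots, \tag{1.4}$$

taken from Grasmair [7], and the *nonlinearity condition*

$$\|A(u-x^\dagger)\|_Y\le\sigma\big(\|F(u)-F(x^\dagger)\|_Y\big)\qquad\text{for all }u\in\mathcal M_c \tag{1.5}$$

from [2]. Here $\mathcal M_c:=\{u\in\mathcal D(F):\|u\|\le c\}$ with $c>\|x^\dagger\|$, and $\sigma$ is a concave index function. An *index function* is a continuous, strictly increasing map of $(0,\infty)$ into itself with limit $0$ at $0$. We set $\sigma(0)=0$.

The proof in [3] has three parts. First, a norm estimate from [4] gives a variational inequality on $\mathcal M_c$. Second, the regularized solutions are shown to enter $\mathcal M_c$. This uses the limits $\alpha\to0$ and $\delta^p/\alpha\to0$ from Anzengruber, Hofmann and Mathé [1], followed by a convergence theorem based on weak\* compactness. Third, the rate theorem of Hofmann and Mathé [8, Theorem 2] is applied. It rests on a lower bound for $\alpha$.

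For linear $F$, later papers weakened (1.4); see [5, 6]. Flemming and Gerth [5, Proposition 14] also give a very short derivation of the rate when the residual lies between $\delta$ and $\tau\delta$. In that case $\|x_\alpha^\delta\|\le\|x^\dagger\|$. The sequential principle imposes no lower bound on the accepted residual, so this inequality can fail. For that principle they refer back to [8].

The task is therefore to bound the excess $\|x_\alpha^\delta\|-\|x^\dagger\|$. We bound it by a multiple of the deficit $\|x^\dagger\|-\|x_{\alpha/q}^\delta\|$ at the preceding, rejected parameter $\alpha/q$. This comparison takes two lines and requires no smoothness. It replaces both the second and the third part of the original proof. Remark 3.3 says which ingredients come from earlier work.

Section 2 contains the assumptions and two lemmas. In Section 3 we prove the theorem, give two examples, and show what the comparison yields without (1.4). Section 4 concludes.

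## 2 Assumptions and two elementary lemmas

We fix $1\le p<\infty$ and $0<q<1$, and write $\mathbb N=\{1,2,\dots\}$. The data always satisfy (1.2).

**Assumption 2.1**

(a) $Y$ is a Banach space, $F:\mathcal D(F)\subseteq\ell^1\to Y$ is a map, and $x^\dagger\in\mathcal D(F)$ satisfies $F(x^\dagger)=y$.

(b) $A:\ell^1\to Y$ is bounded and linear, and (1.5) holds with a concave index function $\sigma$ and some $c>\|x^\dagger\|$.

(c) Condition (1.4) holds.

**Remark 2.2** The hypotheses of [3, Theorem 3.2] imply Assumption 2.1. They also include weak\* closedness of $\mathcal D(F)$, weak\*-to-weak sequential continuity of $F$, norm minimality of $x^\dagger$, and that $A$ is a derivative of $F$. We use none of these. The first two serve to make minimizers exist, and our estimate holds for any minimizers that satisfy the discrepancy principle.

The rate function of [3] is

$$\varphi(r):=2\inf_{n\in\mathbb N}\big(T_n+S_n\,\sigma(r)\big),\qquad T_n:=\sum_{k>n}|x_k^\dagger|,\quad S_n:=\sum_{k\le n}\|f_k\|_{Y^*}. \tag{2.1}$$

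The first lemma needs only item (a) of Assumption 2.1.

**Lemma 2.3 (excess and deficit)** *Let $x$ and $z$ be regularized solutions for the parameters $\alpha$ and $\alpha/q$, respectively, and let $\|F(z)-y^\delta\|_Y=t\delta$ with $t>1$. Then $\|z\|<\|x^\dagger\|$ and*

$$\|x\|-\|x^\dagger\|\le\frac{\|x^\dagger\|-\|z\|}{q(t-1)}. \tag{2.2}$$

**Proof.** Compare each minimizer in (1.3) with $x^\dagger$, whose residual is at most $\delta$. This gives

$$\|x\|-\|x^\dagger\|\le\frac{\delta^p}{p\alpha}\qquad\text{and}\qquad \|x^\dagger\|-\|z\|\ge q(t^p-1)\frac{\delta^p}{p\alpha}.$$

Both assertions follow because $t^p-1\ge t-1>0$. □

**Lemma 2.4 (coordinatewise estimate)** *Under Assumption 2.1, let $u\in\mathcal M_c$ satisfy $\|F(u)-y^\delta\|_Y\le s\delta$ with $s\ge0$. Then*

$$\|u-x^\dagger\|+\|x^\dagger\|-\|u\|\le(s+1)\,\varphi(\delta). \tag{2.3}$$

**Proof.** By (1.2), (1.5) and the concavity of $\sigma$,

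$$\|A(u-x^\dagger)\|_Y\le\sigma\big((s+1)\delta\big)\le(s+1)\,\sigma(\delta). \tag{2.4}$$

Hence (1.4) gives $|u_k-x_k^\dagger|=|\langle f_k,A(u-x^\dagger)\rangle|\le(s+1)\|f_k\|_{Y^*}\sigma(\delta)$. By the triangle inequality,

$$|u_k-x_k^\dagger|+|x_k^\dagger|-|u_k|\le2\min\{|u_k-x_k^\dagger|,\,|x_k^\dagger|\}. \tag{2.5}$$

Sum over $k$, using the first entry of the minimum for $k\le n$ and the second for $k>n$. The sum is at most $2(s+1)(T_n+S_n\sigma(\delta))$, and $n$ is arbitrary. □

## 3 The convergence rate and examples

Fix $\tau>1$ and $\alpha_0>0$, and put

$$\Delta_q:=\{q^j\alpha_0:j\in\mathbb N\},\qquad K:=\frac{\tau+1}{q(\tau-1)}.$$

**Definition 3.1 (sequential discrepancy principle)** *A parameter $\alpha\in\Delta_q$, together with regularized solutions $x_\alpha^\delta$ and $x_{\alpha/q}^\delta$, satisfies (SDP) if*

$$\|F(x_\alpha^\delta)-y^\delta\|_Y\le\tau\delta<\|F(x_{\alpha/q}^\delta)-y^\delta\|_Y. \tag{3.1}$$

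By Remark 2.2, the following statement contains [3, Theorem 3.2].

**Theorem 3.2** *Let Assumption 2.1 hold. Then $\varphi$ from (2.1) is a concave index function. If $K\varphi(\delta)\le c-\|x^\dagger\|$ and $\alpha$ satisfies (SDP), then*

$$\|x_\alpha^\delta-x^\dagger\|\le(K+\tau+1)\,\varphi(\delta). \tag{3.2}$$

*In particular, if (SDP) provides a parameter $\alpha(\delta,y^\delta)$ for all sufficiently small $\delta$, then*

$$\|x^\delta_{\alpha(\delta,y^\delta)}-x^\dagger\|=O(\varphi(\delta))\qquad\text{as }\delta\to0. \tag{3.3}$$

**Proof.** Write $x=x_\alpha^\delta$, $z=x_{\alpha/q}^\delta$ and $\|F(z)-y^\delta\|_Y=t\delta$, so that $t>\tau$. Lemma 2.3 shows that $z\in\mathcal M_c$. From (2.2) and Lemma 2.4 with $u=z$, $s=t$ we get

$$\|x\|-\|x^\dagger\|\le\frac{\|x^\dagger\|-\|z\|}{q(t-1)}\le\frac{t+1}{q(t-1)}\,\varphi(\delta)\le K\varphi(\delta). \tag{3.4}$$

Thus $x\in\mathcal M_c$ as well. Lemma 2.4 with $u=x$, $s=\tau$ now gives

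$$\|x-x^\dagger\|\le\|x\|-\|x^\dagger\|+(\tau+1)\varphi(\delta)\le(K+\tau+1)\,\varphi(\delta),$$

which is (3.2).

It remains to check the properties of $\varphi$. As an infimum of nonnegative concave functions, it is concave and hence continuous on $(0,\infty)$. Since $1=\langle f_k,Ae_k\rangle\le\|f_k\|_{Y^*}\|A\|_{\ell^1\to Y}$, we have $0<S_n\to\infty$, so the infimum in (2.1) is attained for every $r>0$. A pointwise minimum of positive, strictly increasing functions is positive and strictly increasing. Finally, $\limsup_{r\to0}\varphi(r)\le2T_n$ for every $n$, and $T_n\to0$. Therefore $\varphi(\delta)\to0$, the smallness condition holds for all small $\delta$, and (3.3) follows. □

This completes the proof of the theorem of Boţ and Hofmann. Nothing below is needed for it.

**Remark 3.3 (relation to earlier proofs)** The following ingredients are known.

- Inequality (2.5) is a scalar form of [4, Lemma 5.1], and Lemma 2.4 is the variational inequality of [3, 4] with its right-hand side made linear in the residual. Concavity is used in this way in [5, Section 4].
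- The verification that $\varphi$ is an index function follows [4, Theorem 5.2].
- Testing a minimizer against $x^\dagger$ is standard. Doing so at the rejected parameter is the idea behind the lower bound for $\alpha$ in [8], which is the closest earlier argument.
- Jin [9, proof of Theorem 2.1 and Corollary 2.2], studying a different parameter rule, notes that a solution with large residual lies in the sublevel set. He also uses a lower bound for $\alpha$ to locate the selected solution.

The simplification comes from eliminating $\alpha$ and $p$ in (2.2), before any smoothness is used. In [8] the parameter is bounded from below in terms of the auxiliary function $\Phi(r)=r^p/\varphi(r)$. The compact version of this step in [9], for $p>1$ and $\tau\ge6$, proves a residual estimate by a case distinction and inverts $\Phi$. Here the unknown residual of $z$ enters only through the decreasing quotient $(t+1)/(t-1)$, which covers all $p\ge1$ and $\tau>1$ at once.

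Moreover, (3.4) uses (1.5) only at $z$. The line that bounds the excess therefore also proves $x\in\mathcal M_c$. This is why the limit theorem of [1] and the convergence theorem [3, Proposition 2.4] drop out.

**Example 3.4 (Hölder rates)** As in [3, Example 3.4], suppose that $T_n\le C_1n^{-\mu}$, $S_n\le C_2n^\nu$ and $\sigma(r)\le C_3r^\kappa$ with $\mu,\nu>0$ and $0<\kappa\le1$. For $\delta\le1$ take $n=\lceil\delta^{-\kappa/(\mu+\nu)}\rceil$ in (2.1). Under the conditions for (3.2) we obtain the known rate with an explicit constant:

$$\|x_\alpha^\delta-x^\dagger\|\le2(K+\tau+1)(C_1+2^\nu C_2C_3)\,\delta^{\frac{\mu\kappa}{\mu+\nu}}.$$

**Example 3.5 (the parameter need not tend to zero)** Let $p=1$, let $F=A$ be the embedding of $\ell^1$ into $Y=\ell^2$, and let $x^\dagger=e_1$ and $y^\delta=(1+\delta)e_1$. Assumption 2.1 holds with $f_k=e_k$ and $\sigma(r)=r$, and $\varphi(\delta)=2\delta$.

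The functional in (1.3) is at least $|x_1-1-\delta|+\alpha|x_1|$, with equality exactly for multiples of $e_1$. Hence $x_\alpha^\delta=y^\delta$ for $\alpha<1$ and $x_\alpha^\delta=0$ for $\alpha>1$. With $q=1/2$ and $\alpha_0=3$, (SDP) selects $\alpha=3/4$ for every $\delta\le1/\tau$.

So the limit $\alpha\to0$, which [3] uses to reach $\mathcal M_c$, does not follow from the hypotheses of the theorem. The proof above covers this case of exact penalization without change.

The comparison (2.2) also gives an error bound when neither (1.4) nor a variational inequality is assumed. The bound involves a modulus of continuity of the classical kind for the linearized problem,

$$\omega(r):=\sup\{\|h\|:h\in B,\ \|Ah\|_Y\le r\},\qquad B:=\{h\in\ell^1:\|x^\dagger+h\|\le\|x^\dagger\|\}.$$

**Proposition 3.6** *Let items (a) and (b) of Assumption 2.1 hold. If $K\omega(\sigma(\delta))\le c-\|x^\dagger\|$ and $\alpha$ satisfies (SDP), then*

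$$\|x_\alpha^\delta-x^\dagger\|\le(2K+\tau+1)\,\omega(\sigma(\delta)).$$

**Proof.** Take $x,z,t$ as in the proof of Theorem 3.2. Put $\varepsilon=\omega(\sigma(\delta))$ and $\theta=1/(q(t-1))$, so that $\theta(t+1)\le K$. The set $B$ is convex and contains $0$. Passing from $h$ to $h/m$ therefore shows that

$$h\in B,\quad m\ge1,\quad\|Ah\|_Y\le m\,\sigma(\delta)\qquad\Longrightarrow\qquad\|h\|\le m\varepsilon. \tag{3.5}$$

By Lemma 2.3, $z-x^\dagger\in B$. Estimate (2.4), which does not use (1.4), and (3.5) give $\theta\|z-x^\dagger\|\le K\varepsilon$. Then (2.2) yields $\|x\|-\|x^\dagger\|\le K\varepsilon$, so $x\in\mathcal M_c$.

Inequality (2.2) can be written as $\|x\|+\theta\|z\|\le(1+\theta)\|x^\dagger\|$. Consequently

$$h:=\frac{x+\theta z}{1+\theta}-x^\dagger\in B.$$

By (2.4) for $x$ and for $z$, we may apply (3.5) to $h$ with $m=(\tau+1+\theta(t+1))/(1+\theta)\ge1$. Thus $(1+\theta)\|h\|\le(\tau+1+K)\varepsilon$. The assertion follows from $x-x^\dagger=(1+\theta)h-\theta(z-x^\dagger)$. □

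The weighted mean of $x$ and $z$ need not belong to $\mathcal D(F)$, since only $A$ is applied to it.

## 4 Conclusions

Under (1.4) and (1.5), the rate of Boţ and Hofmann follows from two comparisons with $x^\dagger$ and the triangle inequality in each coordinate. The resulting bound is explicit, has an explicit range of validity in $\delta$, and includes exact penalization. If (1.4) is dropped, Proposition 3.6 still gives a rate whenever $\omega(r)\to0$ as $r\to0$. Making that rate explicit for a given operator requires an estimate of $\omega$, which involves only $A$ and $x^\dagger$.

## References

[1] S. W. Anzengruber, B. Hofmann, and P. Mathé. Regularization properties of the sequential discrepancy principle for Tikhonov regularization in Banach spaces. *Appl. Anal.*, 93:1382–1400, 2014.

[2] R. I. Boţ and B. Hofmann. An extension of the variational inequality approach for obtaining convergence rates in regularization of nonlinear ill-posed problems. *J. Integral Equations Appl.*, 22(3):369–392, 2010.

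[3] R. I. Boţ and B. Hofmann. The impact of a curious type of smoothness conditions on convergence rates in ℓ¹-regularization. *Eurasian J. Math. Comput. Appl.*, 1:29–40, 2013.

[4] M. Burger, J. Flemming, and B. Hofmann. Convergence rates in ℓ¹-regularization if the sparsity assumption fails. *Inverse Problems*, 29(2):025013, 2013. arXiv:1209.5732.

[5] J. Flemming and D. Gerth. Injectivity and weak\*-to-weak continuity suffice for convergence rates in ℓ¹-regularization. *J. Inverse Ill-Posed Probl.*, 26:85–94, 2018. arXiv:1701.03460.

[6] J. Flemming, B. Hofmann, and I. Veselić. A unified approach to convergence rates for ℓ¹-regularization and lacking sparsity. *J. Inverse Ill-Posed Probl.*, 24:139–148, 2016. arXiv:1506.01582.

[7] M. Grasmair. Well-posedness and convergence rates for sparse regularization with sublinear $l^q$ penalty term. *Inverse Probl. Imaging*, 3(3):383–387, 2009.

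[8] B. Hofmann and P. Mathé. Parameter choice in Banach space regularization under variational inequalities. *Inverse Problems*, 28(10):104006, 2012.

[9] Q. Jin. Hanke–Raus heuristic rule for variational regularization in Banach spaces. *Inverse Problems*, 32:085008, 2016. arXiv:1606.00115.
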